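\documentclass[11pt,letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm,xspace}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cre}{\mathrm{cr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\regret}{\mathtt{Regret}}
\newcommand{\alg}{\ensuremath{\mathtt{CreditUCB}}\xspace}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}

\title{Dynamic ad allocation: the minimax regret\\ for every profile of bids and budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study pay-per-click ad allocation with unknown click probabilities and a separate budget for each advertiser, in the bandit model of Slivkins (2013). We determine the minimax regret, up to an absolute constant factor, for every vector of bids, every vector of budgets and every time horizon $T$. It is the value of an explicit optimization problem, and a simple index algorithm attains it.

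The algorithm also satisfies a gap-dependent bound, which sharpens the bound of Slivkins for a suitable value of its one parameter. The resulting tradeoff between the two guarantees is the best possible. Finally, knowing the budgets is necessary: hiding them costs a factor of $\Theta(\log T)$.
\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, an algorithm learns the values of several alternatives while it is choosing among them. Pay-per-click advertising is a standard application. The alternatives are ads, the unknown quantities are their click-through rates (\emph{CTRs}), and the platform is paid whenever a displayed ad is clicked.

Advertisers have budgets, and budgets change what is worth learning. A campaign that can afford ten more clicks deserves less exploration than one that can afford a million. Slivkins~\cite{Sli13} introduced a clean model of this situation and bounded the regret of a UCB algorithm. Combes, Jiang and Srikant~\cite{CJS15} later obtained asymptotically optimal regret for fixed CTRs. Neither result says how the worst-case regret at a given horizon depends on the bids and budgets that the platform actually faces. We answer this question.

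\subsection{Problem formulation}

There are $k\ge2$ ads (\emph{arms}) and $T\ge2$ rounds. Arm $i$ has a \emph{bid} $b_i>0$, which it pays per click, and it can afford $N_i\in\{1,2,\dots,\infty\}$ clicks. Its \emph{budget} is $B_i=b_iN_i$; money left over after the last affordable click plays no role. The arm is \emph{exhausted} once it has received $N_i$ clicks, and \emph{available} until then. In each round the algorithm plays an available arm $i$, if there is one. The arm is clicked independently with probability $\mu_i$, and a click earns $b_i$.

The algorithm knows the \emph{profile} $(b,B,T)$, but not $\mu$. An \emph{instance} is a profile together with $\mu\in[0,1]^k$. The \emph{value} of arm $i$ is $w_i=b_i\mu_i$. In the analysis only, we number the arms so that $w_1\ge\dots\ge w_k$.

\xhdr{Benchmark.}
The \emph{greedy benchmark} knows $\mu$ and always plays the lowest-numbered available arm. This is an optimal policy. $\regret$ is its expected revenue minus that of the algorithm. The \emph{minimax regret of a profile} is the infimum over algorithms of $\sup_\mu\regret$.

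The \emph{marginal arm} $r$ is the first arm that the benchmark does not exhaust, with $r=k+1$ if it exhausts them all. It is a random variable. For $j\ge\max(r,2)$ we define the \emph{gap} $\Delta_j=w_{\min(r,\,j-1)}-w_j$.

\subsection{Our contributions}

The main theorem of~\cite{Sli13} states that, for every $\eps>0$, the algorithm $\mathtt{BudgetedUCB}$ has
\begin{equation}\label{eq:old}
\regret\le \eps T+O(\log T)\;\E\Big[\max_{i\in\{r-1,r\}}\ \sum_{j>i}\frac{b_j^2}{\max(\eps,w_i-w_j)}\Big].
\end{equation}
The worst-case consequence drawn there is $O(v\sqrt{kT\log T})$, where $v^2=\frac1k\sum_j b_j^2$.

To state our results, let $S(\lambda)=\{i:b_i\ge\lambda\}$ be the set of arms whose value can reach $\lambda$. Let $Q(\lambda)$ be the total budget of $S(\lambda)$ after deleting one arm with the largest budget (zero if $|S(\lambda)|\le 1$). The function $Q$ is non-increasing, left-continuous and positive near $0$. So we may define
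\[
\lambda_0=\max\{\lambda>0:\ Q(\lambda)\ge\lambda T\}.
\]
Informally, $\lambda_0$ is the highest price per impression that the market can sustain without its richest advertiser. With $\psi_i(x)=\min(x,\sqrt{b_ix})$, define
\begin{equation}\label{eq:Phi}
\Phi=\max\Big\{\sum_{i\in S(\lambda)}\psi_i(x_i)\ :\ 0<\lambda\le\lambda_0,\quad 0\le x_i\le B_i,\quad \sum_{i\in S(\lambda)}x_i\le\lambda T\Big\}.
\end{equation}
Here $\psi_i(x)$ should be read as the cost of learning about an arm that spends $x$. The maximum is attained at some $\lambda\in\{\lambda_0,b_1,\dots,b_k\}$, so $\Phi$ is found by solving at most $k+1$ concave programs.

Our algorithm, \alg, has a parameter $\gamma\ge1$. We write $\kl$ for the Bernoulli relative entropy. Outside part (c) below and its proof, all hidden constants are absolute.

\begin{theorem}\label{thm:main}
For each $\gamma\ge1$, \alg has the following guarantees.
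\begin{itemize}
\item[(a)] On every instance, $\regret\le O(\gamma\,\Phi)$.

\item[(b)] On every instance and for every $\eps>0$, writing $g_j=\max(\eps,\Delta_j)$,
\begin{equation}\label{eq:new}
\regret\le\eps T+O(\gamma+\log T)\;\E\Big[\sum_{j\ge\max(r,2)}\frac{b_j\min(b_j,\,w_j+g_j)}{g_j}\Big]+O(e^{-\gamma/4}\,\Phi).
\end{equation}
The last term can be replaced by $O(\max_i b_i)$ if any two distinct values differ by at least $2\ln(kT)\cdot\max\big(2\Phi/T,\ \max_i w_i/\sqrt{N_i}\big)$.

\item[(c)] Fix $\gamma$, $b$ and $\mu\in(0,1)^k$, with distinct values $w_i$. Let $T\to\infty$ and $N_i/T\to c_i\in(0,\infty]$, where $\sum_{i<r^*}c_i/\mu_i<1<\sum_{i\le r^*}c_i/\mu_i$ for some $r^*\le k$. Then
\[
\limsup_{T\to\infty}\frac{\regret}{\ln T}\le\sum_{j>r^*:\ b_j>w_{r^*}}\frac{w_{r^*}-w_j}{\kl(\mu_j,\,w_{r^*}/b_j)}.
\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:lower}
For every profile and every algorithm, there is a $\mu$ with $\regret\ge2^{-16}\,\Phi$.
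\end{theorem}

Thus \emph{the minimax regret of every profile is $\Theta(\Phi)$}, and \alg with $\gamma=1$ attains it. This is our main result. Part (c) shows that the same tuning retains a Lai--Robbins type constant, as in~\cite{CJS15}.

Taking $\gamma=8\ln T$ in part (b) recovers~\eqref{eq:old} in a sharper form. The sum in~\eqref{eq:new} is at most twice the maximum in~\eqref{eq:old}, and it is much smaller when CTRs are small. The last term becomes $O(\max_ib_i/T)$, less than the cost of the failure event that the proof of~\eqref{eq:old} sets aside.

The next corollary evaluates $\Phi$ in a few cases.\footnote{For (a), Cauchy--Schwarz gives $\sum_{S(\lambda)}\sqrt{b_ix_i}\le(\lambda T\sum_{S(\lambda)}b_i)^{1/2}\le(T\sum_i b_i^2)^{1/2}$. In (b), $\lambda_0T=\min(T,(k-1)N)$, and in (c), $\lambda_0=1$. By concavity, identical arms may be given equal $x_i$.}

\begin{corollary}\label{cor:main}
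\begin{itemize}
\item[(a)] The minimax regret is always $O\big(\min\{v\sqrt{kT},\ \sum_i\sqrt{b_iB_i}\}\big)$.
\item[(b)] With unit bids and $N_i\equiv N$, it is $\Theta\big(\min\{T,\sqrt{kT},k\sqrt N\}\big)$.
\item[(c)] With unit bids, two unlimited budgets and $k-2$ budgets equal to $N<\infty$, it is\\ $\Theta\big(\sqrt T+\min\{T,\sqrt{kT},(k-2)\sqrt N\}\big)$.
\end{itemize}
\end{corollary}

The gain over the earlier bound can be polynomial. In case (c) with $k\approx\sqrt T$ and constant $N$, the minimax regret is $\Theta(\sqrt T)$, whereas the worst-case bound of~\cite{Sli13} is $O(T^{3/4}\sqrt{\log T})$.

\subsection{Discussion}

Our algorithm differs from that of~\cite{Sli13} in two ways that might look like drawbacks. It reads the budgets, and it uses different tunings to get $O(\Phi)$ and to get~\eqref{eq:old} on all instances. Both features are unavoidable. Call an algorithm \emph{budget-oblivious} if all it learns about $B$ is which arms are currently available.

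\begin{theorem}\label{thm:price}
Let $T\ge4$.
\begin{itemize}
\item[(a)] The smallest $K$ for which some budget-oblivious algorithm has $\regret\le K\Phi$ on all instances with horizon $T$ is $\Theta(\log T)$.
\item[(b)] There is a two-arm profile with horizon $T$ on which the following holds for each $\gamma\in[1,8\ln T]$. Any algorithm that satisfies~\eqref{eq:new} for all $\mu$ has $\sup_\mu\regret=\Omega(\gamma\Phi)$. In particular, any algorithm that satisfies~\eqref{eq:old} has $\sup_\mu\regret=\Omega(\Phi\log T)$.
\end{itemize}
\end{theorem}

Part (a) covers every algorithm that runs a standard UCB or KL-UCB index on the available arms. So no sharper analysis of such algorithms can give the bound $O(\Phi)$.

\section{Our algorithm: \alg}\label{sec:alg}

Let $\beta$ be the second-highest bid, counted with multiplicity. Call arm $i$ \emph{premium} if $b_i>\lambda_0$. Call it \emph{dominant} if it is premium and $B_i>\lambda_0T$, and \emph{ordinary} otherwise. We will see that at most one arm is dominant. Set
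\begin{gather*}
\eta=2\Phi/T,\qquad \alpha_i=1/\sqrt{N_i},\qquad H=T\min\big(\max\nolimits_i b_i/\beta,\ 2T\big),\\
\Lambda=\gamma+\ln H+\ln\min(k,H),\qquad \ell=\Lambda+2\ln\Lambda+4 .
\end{gather*}
Note that $\ell\le5\Lambda=O(\gamma+\log T)$.

Let $R_i(s)$ be the revenue from the first $s$ impressions of arm $i$. After $s$ impressions the arm has three scores:
\begin{align*}
I^\kl_i(s)&=b_i\max\Big\{q\le1:\ s\cdot\kl\Big(\tfrac{R_i(s)}{b_is},q\Big)\le\ell\Big\}, && \text{with } I_i^\kl(0)=b_i;\\
I^\tr_i(s)&=\eta+\frac{R_i(s)}{s-\gamma b_i/\eta}, && \text{if } s>\gamma b_i/\eta;\\
I^\cre_i(s)&=(1+\alpha_i)\,\frac{R_i(s)+\gamma\sqrt{b_iB_i}}{s}, && \text{if $s\ge1$, $i$ is ordinary and $B_i<\infty$.}
\end{align*}
A score whose condition fails is $+\infty$. The \emph{index} $I_i(s)$ is the minimum of the three scores. \alg always plays an available arm whose current index is largest.

\xhdr{Discussion.}
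The first score is the KL-UCB index~\cite{GC11}. The second gives the arm a \emph{free trial}: $\gamma b_i/\eta$ impressions are not counted against it. The third gives it a \emph{credit} of $\gamma\sqrt{N_i}$ fictitious clicks. Taking the minimum stops the exploration of an arm as soon as any one score finds it unjustified.

We record what a high index implies. If $I_i(s)\ge z>0$, then $z\le b_i$ and
\begin{align}
zs&\le R_i(s)+\eta s+\gamma b_iz/\eta,\label{eq:A}\\
zs&\le(1+\alpha_i)\big(R_i(s)+\gamma\sqrt{b_iB_i}\big)\qquad\text{if $i$ is ordinary and $B_i<\infty$},\label{eq:B}\\
zs&\le R_i(s)+\sqrt{2\ell\, b_izs}.\label{eq:C}
\end{align}
The first two follow by rearranging $I^\tr_i(s)\ge z$ and $I^\cre_i(s)\ge z$; note that~\eqref{eq:A} is trivial if $z\le\eta$ or $s\le\gamma b_i/\eta$. The third follows from $I_i^\kl(s)\ge z$ alone, because $\kl(p,q)\ge(q-p)^2/(2q)$ for $p\le q$.

\section{Analysis: proof of Theorem~\ref{thm:main}}

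We split the regret at the lowest index that the algorithm ever accepts. This cutoff is random, and it can range over many scales when the bids are far apart. Lemma~\ref{lm:max} controls all scales at once, and this is what avoids logarithmic losses. The dominant arm needs a separate argument (Lemma~\ref{lm:dom}).

\xhdr{Click realizations.}
As in~\cite{Sli13}, each arm has a \emph{stack} of independent Bernoulli$(\mu_i)$ entries, and its $s$-th impression reads the $s$-th entry. The algorithm and the benchmark use the same stacks. We take the stacks to be infinite, so that $R_i(s)$ and the scores are defined for all $s$.

\xhdr{Notation.}
Let $M_i(s)=R_i(s)-w_is$. Let $L_i$ be the position of the $N_i$-th click in stack $i$, or $\infty$ if there is none. Let $n_i$ and $m_i$ be the numbers of impressions of arm $i$ under the algorithm and under the benchmark. Thus $m_i=\min\{L_i,(T-\sum_{j<i}L_j)^+\}$. An entry is independent of the decision to read it, so for any algorithm
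\[
\regret=\E[\cR],\qquad\text{where }\cR=\sum_i(m_i-n_i)w_i .
\]
We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

\begin{claim}\label{cl:line}
Let $z,h>0$. If $z>w_i$, consider the event that $R_i(s)-zs\ge h$ for some $s$. If $z<w_i$, consider the event that $R_i(s)-zs\le-h$ for some $s$. In either case the probability is at most $\exp\big(-h|z-w_i|/(b_iz)\big)$.
\end{claim}
\begin{proof}
Let $q=z/b_i$ and $t=1-w_i/z$, so that $\mu_i=q(1-t)$. Since $(1-t)e^t\le1$, a stack entry $Y$ satisfies $\E e^{tY}\le\exp(q(1-t)(e^t-1))\le e^{qt}$. Hence $\exp(t(R_i(s)-zs)/b_i)$ is a supermartingale, and Ville's inequality applies.
\end{proof}

In particular, for $x>0$ the variable $Z_i(x)=\sup_{s\ge0}(M_i(s)-xs)$ is stochastically dominated by an exponential variable with mean $b_i(w_i+x)/x$.

\begin{claim}\label{cl:CS}
If $Y\ge0$ depends only on stack $i$, then $\E[m_iY]\le\sqrt2\;\E[m_i]\,\|Y\|_2$.
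\end{claim}
\begin{proof}
Condition on the other stacks, so that $m_i$ is the minimum of $L_i$ and a constant. If $L_i>s+t$, then the first $s$ entries and the next $t$ entries each contain fewer than $N_i$ clicks. So $\Pr[m_i>s+t]\le\Pr[m_i>s]\Pr[m_i>t]$. Summing over integers $s,t\ge0$ gives $\E[m_i^2]/2\le(\E m_i)^2$. Apply Cauchy--Schwarz and remove the conditioning.
\end{proof}

\xhdr{Properties of the profile.}
For $z\ge\eta$ let $a_i(z)=\min\big(\sqrt{b_iB_i},\ b_iz/\eta\big)$. This is non-decreasing in $z$, and $a_i(\eta)=b_i$.

\begin{lemma}\label{lm:profile}
\begin{itemize}
\item[(a)] $\Phi\ge\beta$.
\item[(b)] At most one arm is dominant. If $d$ is dominant and $P$ is the set of the other premium arms, then $\sum_{P}B_j\le\lambda_0T$, $\ \sum_P\sqrt{b_jB_j}\le\Phi$, and $\Phi\ge\psi_d(\lambda_0T)$.
\item[(c)] For each $z\ge\eta$, the sum of $a_i(z)$ over the ordinary arms in $S(z)$ is at most $2\Phi$.
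\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $Q(\beta/T)\ge\beta$, so $\lambda=\beta/T$ is allowed in~\eqref{eq:Phi}. Put $x_i=\beta$ on an arm with bid $\beta$.

(b) For $\lambda$ slightly above $\lambda_0$, the set $S(\lambda)$ consists of the premium arms, and $Q(\lambda)<\lambda T$. So the premium budgets other than the largest sum to at most $\lambda_0T$. This gives uniqueness and the first inequality. For the other two, use~\eqref{eq:Phi} at $\lambda_0$, first with $x_j=B_j$ on $P$, and then with $x_d=\lambda_0T$.

(c) Suppose $z>\lambda_0$. By the above, the ordinary premium arms have total budget at most $2\lambda_0T$. Using~\eqref{eq:Phi} at $\lambda_0$ with $x_i=B_i/2$ on these arms shows that their terms $\sqrt{b_iB_i}$ sum to at most $2\Phi$.

Suppose $z\le\lambda_0$. For $i\in S(z)$ let $y_i=\min(B_i,b_iz^2/\eta^2)\ge b_i$. Then $\psi_i(y_i)=a_i(z)\ge y_i\eta/z$. If $\sum y_i\le zT$, then $y$ is feasible at $\lambda=z$, and $\sum a_i(z)\le\Phi$. Otherwise let $t=zT/\sum y_i<1$. Then $ty$ is feasible, and concavity gives $\Phi\ge t\sum a_i(z)\ge\eta T=2\Phi$, a contradiction.
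\end{proof}

\begin{lemma}\label{lm:max}
Let $Y_i\ge0$ be independent random variables indexed by a set of ordinary arms. Suppose $\|Y_i\|_2\le Ka_i(u_i)$ for some numbers $u_i\in[\eta,b_i]$. Then
\[
\E\Big[\sup_z\sum_{i:\ u_i\le z\le b_i}Y_i\Big]\le13K\Phi .
\]
\end{lemma}
\begin{proof}
Let $A_i=a_i(b_i)\ge a_i(u_i)$, and let $A_{(p)}$ be the $p$-th largest of these numbers. Take $p$ arms with the largest $A_i$, and let $z$ be the smallest of their bids. The arm with that bid shows $z^2/\eta\ge A_{(p)}$. So each of the $p$ arms has $a_i(z)\ge\min(A_i,z^2/\eta)\ge A_{(p)}$. Lemma~\ref{lm:profile}(c) gives $A_{(p)}\le2\Phi/p$, and therefore $(\sum_iA_i^2)^{1/2}\le2.6\,\Phi$.

For each $z$, the means of the terms in the sum add up to at most $2K\Phi$, again by Lemma~\ref{lm:profile}(c). For the centered terms, write $\mathbf 1\{u_i\le z\le b_i\}=\mathbf 1\{u_i\le z\}-\mathbf 1\{b_i<z\}$. Each of the two resulting sums is a partial sum of independent centered variables, in an order that does not depend on $z$. By Doob's $L^2$ inequality, its maximal absolute value has expectation at most $2K(\sum_iA_i^2)^{1/2}\le5.2K\Phi$.
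\end{proof}

\xhdr{The cutoff.}
If $\sum_iL_i\le T$, then $n=m=L$ and $\cR=0$; on this event we set the costs defined below to zero. Otherwise $\sum_in_i=\sum_im_i=T$. Let $\theta>0$ be the minimum, over all rounds, of the index of the arm played. Let $J^\kl_i$, $J^\tr_i$ and $J^\cre_i$ be the minima of the three scores over $0\le s<T$. Then:
\begin{itemize}
\item[(P1)] $I_j(s)\ge\theta$ for all $s<n_j$.
\item[(P2)] If $n_i<L_i$, then $\min(J^\kl_i,J^\tr_i,J^\cre_i)\le\theta$. Indeed, arm $i$ was available in the round that attains $\theta$.
\end{itemize}
Since $\cR=\sum_i(m_i-n_i)(w_i-\theta)$, we have
\begin{equation}\label{eq:split}
\cR\le U+\sum_jV_j,\qquad\text{where }U=\sum_i(m_i-n_i)^+(w_i-\theta)^+,\quad V_j=n_j(\theta-w_j)^+ .
\end{equation}

\begin{lemma}\label{lm:under}
$\E[U]=O(e^{-\gamma/4}\Phi)$.
\end{lemma}
\begin{proof}
An arm that contributes to $U$ has $n_i<m_i\le L_i$. By (P2), one of its three minima is at most $\theta$, and $\theta<w_i$. We bound the contributions attributable to each score.

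\emph{The KL score.} We use the peeling argument of~\cite{GC11}. Cover $[1,T]$ by at most $1+2\ell\ln T$ intervals of the form $[t,(1+1/\ell)t]$. If $I_i^\kl(s)<w_i$ for some $s$ in such an interval, then the empirical CTR $p$ at $s$ satisfies $p<\mu_i$ and $t\cdot\kl(p,\mu_i)\ge\ell-1$. By the maximal Chernoff bound, this happens for some $s\ge t$ with probability at most $e^{1-\ell}$. Since $\ln T\le\Lambda-1$ and $\ell\le5\Lambda$,
\begin{equation}\label{eq:tail-kl}
\Pr[J^\kl_i<w_i]\le(1+2\ell\ln T)e^{1-\ell}\le10\Lambda^2e^{1-\ell}\le e^{-\Lambda}.
\end{equation}

An arm that contributes through this score has $b_i\le\beta H/T$. This is clear if $b_i\le\beta$. Otherwise $i$ has the unique highest bid. As $n_i<T$, some other arm was played, so $\theta\le\beta$. Also $J^\kl_i\ge b_i(1-e^{-\ell/T})\ge b_i/(2T)$. Hence $b_i\le2T\beta$, and $b_i=\beta H/T$.

Now use either $m_i\le T$ or Claim~\ref{cl:CS}. The expected contribution of the KL score is at most
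\begin{equation}\label{eq:U-kl}
\beta H\min\big(ke^{-\Lambda},\ \sqrt2e^{-\Lambda/2}\big)\le\sqrt2\,e^{-\gamma/2}\beta\le\sqrt2\,e^{-\gamma/2}\Phi .
\end{equation}

\emph{The trial score.} Let $D_i=(w_i-J^\tr_i)^+$ and $x\ge0$. If $D_i>x$, then $z=w_i-x-\eta$ is positive, and $R_i(s)-zs<-z\gamma b_i/\eta$ for some $s$. Claim~\ref{cl:line} gives
\begin{equation}\label{eq:tail-tr}
\Pr[D_i>x]\le e^{-\gamma(1+x/\eta)} .
\end{equation}
So $\|D_i\|_2\le\sqrt2e^{-\gamma/2}\eta$. The contribution is at most $\sum_im_iD_i$. By Claim~\ref{cl:CS}, its expectation is at most $2e^{-\gamma/2}\eta T=4e^{-\gamma/2}\Phi$.

\emph{The credit score.} Only ordinary arms with finite budgets are involved. Let $\rho_i=(w_i/J^\cre_i-1)^+$ and $y\ge0$. If $\rho_i>y$, then $R_i(s)-zs<-\gamma b_i/\alpha_i$ for some $s$, where $z=w_i/((1+\alpha_i)(1+y))$. Claim~\ref{cl:line} gives
\begin{equation}\label{eq:tail-cr}
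\Pr[\rho_i>y]\le e^{-\gamma(1+y/\alpha_i)} .
\end{equation}
So $\|\rho_i\|_p=O(e^{-\gamma/p}\alpha_i)$ for $p\in\{2,4\}$. Arm $i$ contributes at most $m_i(w_i-J_i^\cre)\le m_iw_i\rho_i$. The arms with $\alpha_iw_i\le\eta$ contribute $O(e^{-\gamma/2}\eta T)$ in expectation, by Claim~\ref{cl:CS} as before.

Consider the arms with $\alpha_iw_i>\eta$. They have $b_i\ge w_i>\eta$. Since $L_i$ is a sum of $N_i$ geometric variables, Minkowski's inequality gives $\|L_iw_i\|_4=O(B_i)$. There are two possibilities.
\begin{itemize}
\item If $\theta<w_i/2$, then $\rho_i>1$, so arm $i$ contributes at most $L_iw_i\rho_i^2$. The expectation of this is $O(B_ie^{-\gamma/2}\alpha_i^2)=O(e^{-\gamma/2}b_i)$. These bids sum to at most $2\Phi$, by Lemma~\ref{lm:profile}(c) at $z=\eta$.
\item If $w_i/2\le\theta<w_i$, let $u_i=\max(\eta,w_i/2)$. Then $u_i\le\max(\eta,\theta)\le b_i$, and $a_i(u_i)\ge\sqrt{b_iB_i}/2$ because $w_i/\eta>\sqrt{N_i}$. The contribution is at most $Y_i=L_iw_i\rho_i$, and $\|Y_i\|_2=O(e^{-\gamma/4}\sqrt{b_iB_i})$ by H\"older's inequality. Lemma~\ref{lm:max} bounds the expected total by $O(e^{-\gamma/4}\Phi)$.\qedhere
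\end{itemize}
\end{proof}

The next two lemmas use nothing about the index except $I_i\le b_i$, \eqref{eq:A} and~\eqref{eq:B}.

\begin{lemma}\label{lm:over}
The sum of $\E[V_j]$ over the ordinary arms is $O(\gamma\Phi)$.
\end{lemma}
\begin{proof}
If $\theta\le\eta$, then $\sum_jV_j\le\eta T=2\Phi$. So let $\theta>\eta$, and let $j$ be an ordinary arm with $V_j>0$. Put $s=n_j-1<L_j$ and $u_j=\max(w_j,\eta)$. By (P1), $I_j(s)\ge\theta$, so $u_j\le\theta\le b_j$.

If $B_j<\infty$, then $\alpha_jR_j(s)\le\sqrt{b_jB_j}$, so~\eqref{eq:B} gives $\theta s\le R_j(s)+3\gamma\sqrt{b_jB_j}$. Together with~\eqref{eq:A}, this shows for any $B_j$ that
\[
(\theta-w_j)s\le M_j(s)+\eta s+3\gamma a_j(\theta).
\]
The last impression adds at most $\theta\le b_j\le a_j(\theta)$. Hence
\[
V_j\le4\gamma a_j(\theta)+2\eta n_j+Y_j,\qquad\text{where }Y_j=\sup_{0\le s\le L_j}\big(M_j(s)-\eta s\big).
\]
Summed over the arms in question, the first two terms give at most $8\gamma\Phi+4\Phi$, by Lemma~\ref{lm:profile}(c).

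Since $Y_j\le Z_j(\eta)$, we have $\|Y_j\|_2\le2\sqrt2\,b_ju_j/\eta$. If $\mu_j=0$, then $Y_j=0$. If $\mu_j>0$ and $B_j<\infty$, Doob's inequality and Wald's identity give $\|Y_j\|_2\le2\|M_j(L_j)\|_2\le2\sqrt{b_jB_j}$. So in all cases $\|Y_j\|_2\le3a_j(u_j)$, and Lemma~\ref{lm:max} finishes the proof.
\end{proof}

\begin{lemma}\label{lm:dom}
$\E[\cR]\le\E[U]+O(\gamma\Phi)$.
\end{lemma}
\begin{proof}
If no arm is dominant, combine~\eqref{eq:split} with Lemma~\ref{lm:over}. Otherwise let $d$ and $P$ be as in Lemma~\ref{lm:profile}(b). Let $W=\lambda_0T+\sum_{j\in P}L_jw_j$, where $L_jw_j=0$ if $w_j=0$. Then $\sum_{j\ne d}m_jw_j\le W$ and $\E[W]\le2\lambda_0T$. Also, $W$ is independent of stack $d$. We claim that
\begin{equation}\label{eq:split2}
\cR\le U+\sum_{j\ne d}V_j+\min\big\{V_d,\ W(1-w_d/\theta)^+\big\}.
\end{equation}
By~\eqref{eq:split}, we only need to check the second option of the minimum when $\theta>w_d$. Write $\cR=\sum_{j\ne d}(m_j-n_j)(w_j-w_d)$. A term with $n_j\ge m_j$ is at most $V_j$. For a term with $n_j<m_j$, use
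\[
w_j-w_d\le(w_j-\theta)^++w_j(1-w_d/\theta).
\]
Summing proves~\eqref{eq:split2}. By Lemma~\ref{lm:over}, it remains to bound the expectation of the minimum.

If $\lambda_0T\le\gamma\Phi$, we are done, because $\E[W]\le2\gamma\Phi$. So assume $\lambda_0T>\gamma\Phi$. Then $\Phi\ge\psi_d(\lambda_0T)$ forces $\Phi\ge\sqrt{b_d\lambda_0T}$. Consequently
\[
b_d\le\Phi,\qquad b_d\lambda_0/\eta\le\Phi/2 .
\]
We consider two events. Outside them the minimum is zero.

\emph{The event $w_d<\theta\le8\lambda_0$.} It is empty unless $w_d<8\lambda_0$, and in that case $\E Z_d(\eta)\le b_d(8\lambda_0+\eta)/\eta\le5\Phi$. If $n_d\ge1$, then~\eqref{eq:A} at $s=n_d-1$ gives
\[
V_d\le b_d+Z_d(\eta)+2\eta T+8\gamma b_d\lambda_0/\eta .
\]
The right side has expectation $O(\gamma\Phi)$.

\emph{The event $\theta>\max(w_d,8\lambda_0)$.} Only premium arms are played. For $j\in P$ with $n_j\ge1$, apply~\eqref{eq:B} at $s=n_j-1$, where $R_j(s)\le B_j-b_j$. Since $\theta\le b_j$, this gives $\theta n_j\le2B_j+2\gamma\sqrt{b_jB_j}$. Hence
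\[
\theta\sum_{j\in P}n_j\le2\lambda_0T+2\gamma\Phi\le4\lambda_0T,
\]
and so $n_d>T/2$. By (P1), we can apply~\eqref{eq:A} to arm $d$ at the \emph{deterministic} time $s=\lfloor T/2\rfloor\ge T/3$. Dividing by $\theta s$,
\[
1-\frac{w_d}{\theta}\le\frac{|M_d(s)|}{s\max(w_d,\lambda_0)}+\frac{\eta}{\lambda_0}+\frac{\gamma b_d}{\eta s}.
\]
The right side is independent of $W$, and $\E|M_d(s)|\le\sqrt{b_dw_ds}$. So its product with $W$ has expectation at most
\[
2\sqrt{3b_d\lambda_0T}+2\eta T+6\gamma b_d\lambda_0/\eta=O(\gamma\Phi).\qedhere
\]
\end{proof}

Lemmas~\ref{lm:under} and~\ref{lm:dom} prove part (a).

\xhdr{Proof of part (b).}
For $x>0$, let $X_j(x)$ be the maximum of $(s+1)y$ over those $s<T$ for which $y=I^\kl_j(s)-w_j$ is at least $x$. Set $X_j(x)=0$ if there is no such $s$. This is always the case when $w_j+x>b_j$. For such $s$ and $y$ we have $w_j+y\le y(w_j+x)/x$. So~\eqref{eq:C} and the inequality $\sqrt{AB}\le A/4+B$ give
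\[
ys\le M_j(s)+\sqrt{2\ell b_j(w_j+y)s}\le Z_j(x/4)+\frac{xs}{4}+\frac{ys}{4}+\frac{2\ell b_j(w_j+x)}{x}.
\]
Since $x\le y\le b_j$, it follows that
\begin{equation}\label{eq:X}
\E X_j(x)=O\big(\ell\,b_j\min(b_j,w_j+x)/x\big).
\end{equation}

Arm $i$ has $(m_i-n_i)^+$ missing impressions, and arm $j$ has $(n_j-m_j)^+$ excess impressions. Match the missing impressions one-to-one with the excess ones. Then $\cR$ is the sum of $w_i-w_j$ over the matched pairs $(i,j)$. In each pair $i\le r\le j$ and $i\ne j$, so $j\ge\max(r,2)$ and $w_i-w_j\ge\Delta_j$. We sort the pairs into three types.
\begin{enumerate}
\item Pairs with $w_i-w_j\le\eps$ cost at most $\eps T$ in total.
\item Remaining pairs with $w_i-\theta\ge(w_i-w_j)/2$ cost at most $2U$ in total.
\item All other pairs have $\theta-w_j\ge(w_i-w_j)/2\ge g_j/2$. By (P1), those involving a given $j$ cost at most $2n_j(\theta-w_j)\le2X_j(g_j/2)$.
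\end{enumerate}

The marginal arm is random, so we must decouple it from $X_j$. Fix $p\le j$. The event $\{r=p\}$ is $\{\sum_{i<p}L_i\le T<\sum_{i\le p}L_i\}$, and $g_j$ is constant on it. If $p<j$, the event is independent of stack $j$. If $p=j$, then given the other stacks it is a decreasing event in the first $T$ entries of stack $j$, while $X_j(x)$ is increasing in them. Harris's inequality~\cite{Har60} says that an increasing and a decreasing function of independent bits have non-positive covariance. So in both cases
\[
\E\big[X_j(x)\,\mathbf 1\{r=p\}\big]\le\E[X_j(x)]\,\Pr[r=p].
\]
With~\eqref{eq:X} and Lemma~\ref{lm:under}, this proves~\eqref{eq:new}.

Finally, suppose distinct values differ by at least the amount $\delta$ given in the theorem. A pair of the second type then has $w_i-\theta\ge\delta/2$. Those with $J^\kl_i\le\theta$ cost $O(\beta)$ in expectation, by~\eqref{eq:U-kl}. For the others, $D_i\ge\delta/2$ or $w_i\rho_i\ge\delta/2$. By~\eqref{eq:tail-tr} and~\eqref{eq:tail-cr}, this has probability at most $2/(kT)$ for each $i$, and it costs at most $Tw_i$. The total is $O(\max_ib_i)$. \qed

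\xhdr{Proof of part (c).}
Here $\ell=(1+o(1))\ln T$. Also $\eta$ and all $\alpha_i$ are $O(T^{-1/2})$, since $\Phi\le v\sqrt{kT}$. Write $w^*=w_{r^*}$, and fix $x>0$ smaller than half the distance between any two values.

Let $\tau_j(z)$ be the first $s$ with $I^\kl_j(s)<z$. By (P1), $\theta\ge z$ implies $n_j\le\tau_j(z)$. Fix $z>w_j$. If $z>b_j$, then $\tau_j(z)=0$. Otherwise, for any fixed $p\in(\mu_j,z/b_j)$ and any $s>\ell/\kl(p,z/b_j)$, the event $\tau_j(z)>s$ forces the empirical CTR at $s$ to exceed $p$. This has probability at most $e^{-s\,\kl(p,\mu_j)}$. Hence $\Pr[\tau_j(z)>\sqrt T]=O(1/T)$ and $\limsup\E[\tau_j(z)]/\ln T\le1/\kl(\mu_j,z/b_j)$.

By these estimates, Chernoff bounds for the $L_i$, and~\eqref{eq:tail-kl}, \eqref{eq:tail-tr} and~\eqref{eq:tail-cr}, the following hold with probability $1-O(1/T)$:
\begin{itemize}
\item[(i)] $r=r^*$ and $\sum_{i<r}L_i\le T-\Omega(T)$;
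\item[(ii)] $\tau_j(w^*+x)\le\sqrt T$ for all $j\ge r^*$;
\item[(iii)] $\min(J^\kl_i,J^\tr_i,J^\cre_i)\ge w_i-x$ for all $i$.
\end{itemize}
For large $T$, (i) and (ii) imply $\theta<w^*+x$, since otherwise $\sum_in_i<T$. By (iii) and (P2), the algorithm then exhausts all arms $i<r$. So it does not exhaust arm $r$, and (P2) gives $\theta\ge w^*-x$. Therefore
\[
\cR=\sum_{j>r^*}n_j(w^*-w_j)\le\sum_{j>r^*}\tau_j(w^*-x)\,(w^*-w_j).
\]
The complementary event contributes $O(1)$ to $\E[\cR]$. Take expectations, let $T\to\infty$, and then let $x\to0$. \qed

\section{Lower bounds: proofs of Theorems~\ref{thm:lower} and~\ref{thm:price}}

The vector $m$ maximizes $\sum_iy_iw_i$ over real vectors with $0\le y_i\le L_i$ and $\sum_iy_i\le T$. So $\cR\ge0$, and $\cR$ is at least the gain from any feasible rearrangement of $n$, even a fractional one.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $(\lambda,x)$ attain the maximum in~\eqref{eq:Phi}. Sort $S(\lambda)$ by decreasing budget, and deal the arms alternately into two groups. Each group has total budget at least $Q(\lambda)/2\ge\lambda T/2$. One group has $\sum\psi_i(x_i)\ge\Phi/2$. Its arms with $x_i>0$ are the \emph{test arms}. The arms of the other group are the \emph{reference arms}.

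\emph{The prior.} Let $\nu=\lambda/8$. Reference arms have value $\nu$, and arms that are neither test nor reference arms have value $0$. For a test arm $i$, define
\[
\bar B_i=\min(B_i,\lambda T),\quad\delta_i=\frac{\psi_i(x_i)}{2x_i},\quad p_i=\frac{x_i}{64\bar B_i},\quad h_i=\frac{x_i}{4\lambda},\quad\bar h_i=\frac{\bar B_i}{4\lambda}.
\]
Then $\delta_i\le\frac12$, $\ x_i\delta_i^2\le b_i/4$, and $h_i\le\bar h_i\le T/4$. Independently, each test arm is \emph{good} with probability $p_i$ and has value $\nu(1+\delta_i)$. Otherwise it is \emph{bad} and has value $\nu(1-\delta_i)$. All CTRs are at most $3/16$.

For a test arm $i$, let $G_i$ be the event that both of the following hold:
\[
\sum_{j\text{ reference}}L_j\ge T,\qquad\qquad\sum_{j\ne i,\ j\text{ good}}\min(L_j,T)\le T/2 .
\]
This event is independent of the type and the stack of arm $i$.

Playing the reference arms in turn for at most $T$ rounds earns at most $\nu T$ in expectation. It earns at least $\lambda T/2$ whenever the first condition fails. So that condition fails with probability at most $1/4$. A good arm $j$ has $\E\min(L_j,T)\le\min(B_j/\nu,T)\le8\bar B_j/\lambda$. So the second sum has mean at most $\sum_jx_j/(8\lambda)\le T/8$, and it exceeds $T/2$ with probability at most $1/4$. Thus $\Pr[G_i]\ge1/2$.

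\emph{Two rearrangements.} If some $G_i$ holds, all impressions of bad arms can be moved to reference arms. Hence
\begin{equation}\label{eq:move1}
\cR\ge\sum_i\nu\delta_ih_i\,\mathbf 1\{G_i,\ i\text{ bad},\ n_i\ge h_i\}.
\end{equation}
Next, let $F_i$ be the event that $G_i$ holds, $i$ is good, $n_i<h_i$ and $L_i\ge2\bar h_i$. Add $\bar h_i$ impressions to each arm $i$ for which $F_i$ holds. Such an arm ends with at most $2\bar h_i\le\min(L_i,T/2)$ impressions. If there is such an arm $i$, then by $G_i$ the good arms end with at most $T$ impressions in total. So the additions can be taken from unused rounds and from arms of value at most $\nu$. Hence
\begin{equation}\label{eq:move2}
\cR\ge\sum_i\nu\delta_i\bar h_i\,\mathbf 1\{F_i\}.
\end{equation}

\emph{Indistinguishability.} Fix the algorithm's random bits, and the types and stacks of all arms except $i$. Whether $n_i\ge h_i$ is then determined by the first $\lceil h_i\rceil-1\le h_i$ entries of stack $i$. By the inequality $\kl(p,q)\le(q-p)^2/(q(1-q))$, the relative entropy between the bad and the good law of these entries is at most $5h_i\delta_i^2\nu/b_i\le5/128$. By Pinsker's inequality, their total variation distance is at most $1/4$. Also, by Markov's inequality for the number of clicks, a good arm has $L_i<2\bar h_i$ with probability at most $2\bar h_iw_i/B_i\le1/4$. So, with $q_i=\Pr[n_i\ge h_i\mid G_i,\ i\text{ bad}]$,
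\[
\Pr[F_i\mid G_i,\ i\text{ good}]\ge(\tfrac12-q_i)^+ .
\]
Add~\eqref{eq:move1} and~\eqref{eq:move2}, and take expectations. Using $p_i\bar h_i=h_i/64$ and $1-p_i\ge1/64$,
\[
2\,\E[\cR]\ge\sum_i\nu\delta_i\cdot\frac12\cdot\frac{h_i}{64}\big(q_i+(\tfrac12-q_i)^+\big)\ge\sum_i\frac{\nu\delta_ih_i}{256}=\sum_i\frac{\psi_i(x_i)}{2^{14}}\ge\frac{\Phi}{2^{15}} .
\]
Some $\mu$ in the support of the prior has regret at least the average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
\emph{Part (a), upper bound.} Use the index $I^\kl_i$ alone, with $\ell$ computed from $\gamma=1$. This algorithm is budget-oblivious. Its cost $U$ is bounded by~\eqref{eq:U-kl}. By the AM--GM inequality, $\sqrt{2\ell b_izs}$ is at most each of
\[
\eta s+\ell b_iz/\eta\qquad\text{and}\qquad\frac{\alpha_i}{1+\alpha_i}zs+\frac{\ell b_i}{\alpha_i}.
\]
So~\eqref{eq:C} implies~\eqref{eq:A} and~\eqref{eq:B} with $\ell$ in place of $\gamma$. Lemma~\ref{lm:dom} then gives regret $O(\ell\Phi)=O(\Phi\log T)$.

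For the two lower bounds, let $t=\lfloor\sqrt T\rfloor$. By Theorem~\ref{thm:lower}, it suffices to prove them up to an additive constant. So we may round the ratio $K$ between worst-case regret and $\Phi$ up to an integer. We may also assume $K\le t/5$.

\emph{Part (a), lower bound.} Take unit bids, one arm with unlimited budget and CTR $1/2$, and $t$ arms with budget $1$ and CTR $0$. Here $\Phi\le\lambda_0T=t$. Each impression of a zero arm costs $1/2$, so some zero arm $i$ has $\E[n_i]\le2K$. Thus $\Pr[n_i\le4K]\ge1/2$.

Now give arm $i$ an unlimited budget and CTR $3/4$. The new profile has $\Phi\le\sqrt{2T}+t\le3\sqrt T$. With probability $4^{-4K-1}$, the first $4K+1$ entries of stack $i$ are zeros. Given this, an oblivious algorithm has $n_i\le4K$ with the same probability as before, and then $\cR\ge(T-4K)/4$. So
\[
4^{-4K-1}(T-4K)/8\le3K\sqrt T,
\]
which gives $K\ge\Omega(\log T)-O(1)$.

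\emph{Part (b).} Let arm 1 have bid $t$ and $N_1=1$. Let arm 2 have bid $1$, unlimited budget and CTR $1/2$. Then $\lambda_0T=t$ and $\Phi=t$. If $\mu_1=0$, then $\cR=n_1/2$, so $\Pr[n_1\le4Kt]\ge1/2$.

Now let $\mu_1=1/t$, so that $w_1=1$. The first $5Kt\le T$ entries of stack 1 are zeros with probability $(1-1/t)^{5Kt}\ge4^{-5K}$. Given this, $m_1\ge5Kt$, while $n_1\le4Kt$ with probability at least $1/2$. So the regret is at least $4^{-5K-1}t$.

On this instance $\Delta_2=1/2$. With $\eps=1/T$, the bound~\eqref{eq:new} is $O(\log T+e^{-\gamma/4}t)=O(e^{-\gamma/32}t)$. Hence $K\ge\Omega(\gamma)-O(1)$. The bound~\eqref{eq:old} is $O(\log T)$ on this instance, so it is covered by the case $\gamma=8\ln T$.
\end{proof}

\section{Related work}

Advertiser budgets already appear in the bandit formulation of Pandey and Olston~\cite{PO06}. We take the model, the benchmark and the coupling through stacks from Slivkins~\cite{Sli13}, whose algorithm adapts $\mathtt{UCB1}$~\cite{ACF02}. The closest later work is by Jiang and Srikant~\cite{JS13} and by Combes, Jiang and Srikant~\cite{CJS15}. The latter prove asymptotic lower bounds in the style of Lai and Robbins~\cite{LR85}, for both per-click and per-impression budgets, and match them with a budgeted version of KL-UCB. Theorem~\ref{thm:main}(c) is a guarantee of that kind. Its only new feature is that it holds for a minimax-optimal algorithm. We know of no earlier characterization of the minimax regret as a function of the profile.

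The model is a special case of \emph{bandits with knapsacks}~\cite{BKS18}. The general worst-case bound there deteriorates as the smallest budget shrinks, and its optimality is over a much larger class of problems. Logarithmic bounds are known in that framework under additional assumptions~\cite{FJ15,SS21}. An exhausted arm also resembles an arm of a \emph{rested rotting bandit}, for which Seznec et al.~\cite{SLCLV19,SMLV20} prove bounds of order $\sqrt{kT\log T}$. Their analysis also compares under-played and over-played arms.

Several ingredients come from the literature on bandits without budgets. Audibert and Bubeck~\cite{AB09} obtained the log-free rate $\sqrt{kT}$, and we follow them in bounding how far an index ever falls below the true value. M\'enard and Garivier~\cite{MG17} combined that rate with asymptotic optimality. The KL score and its analysis are due to Garivier and Capp\'e~\cite{GC11}. Exploration bonuses that decay like $1/s$, as our trial and credit scores do, were used by Simchi-Levi, Zheng and Zhu~\cite{SZZ22} to control the tails of the regret. The cutoff $\theta$ is akin to the prevailing charge in Weber's proof of the Gittins index theorem~\cite{Web92}. The last step in the proof of Theorem~\ref{thm:lower} is an Assouad-type argument. Theorem~\ref{thm:price} is in the spirit of Lattimore's tradeoffs between regret guarantees~\cite{Lat15}.

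\begin{small}
\begin{thebibliography}{99}

\bibitem{AB09} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.

\bibitem{ACF02} P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 47:235--256, 2002.

\bibitem{BKS18} A. Badanidiyuru, R. Kleinberg, and A. Slivkins. Bandits with knapsacks. \emph{J. ACM}, 65(3), 2018.

\bibitem{CJS15} R. Combes, C. Jiang, and R. Srikant. Bandits with budgets: Regret lower bounds and optimal algorithms. In \emph{ACM SIGMETRICS}, 2015.

\bibitem{FJ15} A. Flajolet and P. Jaillet. Logarithmic regret bounds for bandits with knapsacks. arXiv:1510.01800, 2015.

\bibitem{GC11} A. Garivier and O. Capp\'e. The KL-UCB algorithm for bounded stochastic bandits and beyond. In \emph{COLT}, 2011.

\bibitem{Har60} T. E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56:13--20, 1960.

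\bibitem{JS13} C. Jiang and R. Srikant. Bandits with budgets. In \emph{IEEE CDC}, 2013.

\bibitem{LR85} T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.}, 6:4--22, 1985.

\bibitem{Lat15} T. Lattimore. The Pareto regret frontier for bandits. In \emph{NIPS}, 2015.

\bibitem{MG17} P. M\'enard and A. Garivier. A minimax and asymptotically optimal algorithm for stochastic bandits. In \emph{ALT}, 2017.

\bibitem{PO06} S. Pandey and C. Olston. Handling advertisements of unknown quality in search advertising. In \emph{NIPS}, 2006.

\bibitem{SS21} K. A. Sankararaman and A. Slivkins. Bandits with knapsacks beyond the worst case. In \emph{NeurIPS}, 2021.

\bibitem{SLCLV19} J. Seznec, A. Locatelli, A. Carpentier, A. Lazaric, and M. Valko. Rotting bandits are no harder than stochastic ones. In \emph{AISTATS}, 2019.

\bibitem{SMLV20} J. Seznec, P. M\'enard, A. Lazaric, and M. Valko. A single algorithm for both restless and rested rotting bandits. In \emph{AISTATS}, 2020.

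\bibitem{SZZ22} D. Simchi-Levi, Z. Zheng, and F. Zhu. A simple and optimal policy design with safety against heavy-tailed risk for stochastic bandits. arXiv:2206.02969, 2022.

\bibitem{Sli13} A. Slivkins. Dynamic ad allocation: Bandits with budgets. arXiv:1306.0155, 2013.

\bibitem{Web92} R. Weber. On the Gittins index for multiarmed bandits. \emph{Ann. Appl. Probab.}, 2:1024--1033, 1992.

\end{thebibliography}
\end{small}

\end{document}
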